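# Graph Trees with Attention Identify Almost No Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Trees with Attention (GTA) are decision trees that examine a graph by counting walks on nested sets of vertices. They separate some graphs that message-passing networks cannot. We ask how they fare on inputs that are themselves trees, all of which message passing identifies up to isomorphism. We show that GTA identifies almost none of them. All but an exponentially small fraction of the unlabeled trees on $n$ vertices have exponentially many non-isomorphic mates that receive the same output from every GTA model. No bound is placed on the depth of the model, the length of the walks or the size of the ensemble, and the result also holds for TREE-G, the successor of GTA. As a consequence, we obtain a regression target that six rounds of message passing compute exactly and on which no GTA ensemble improves on a constant prediction.

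## 1 Introduction

Decision trees are among the most widely used models for tabular data. Bechler-Speicher, Globerson and Gilad-Bachrach [1] adapted them to graphs with GTA, later developed into TREE-G [2]. A split in these models counts walks on an *attention-set* of vertices. It then cuts the set in two by a threshold, and later splits may attend to either part. The authors proved that attention increases expressive power, and that GTA separates some regular graphs on which message passing fails.

Trees are a natural test in the other direction. Color refinement identifies every tree [3], and suitable message-passing networks match color refinement [4, 5]. One might expect GTA to do as well. It can strip a tree layer by layer, select vertices by degree, and count walks of every length on the resulting sets. It can also repeat these operations without limit, so that information found by one split is stored in the set that the next split uses.

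We show that this does not suffice. There are two rooted trees that can be exchanged inside any graph without changing the output of any GTA model. The reason is that an attention-set only shrinks, and a threshold only removes vertices from one end of an order. In our trees, reading one group of vertices in detail requires discarding the groups on one side of it. Every sequence of splits therefore misses some correlation between the groups, and a parity construction defeats all sequences at once.

Our contributions are as follows: (1) We construct two featureless rooted trees whose exchange is invisible to GTA and TREE-G. (2) We deduce that almost every tree has exponentially many indistinguishable mates. (3) We give a fixed regression task that message passing solves and on which GTA explains none of the variance. (4) We show that with vertex features, inseparable trees already occur on 29 vertices.

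## 2 Related Work

**Decision Trees on Graphs** Attention was brought to decision trees by Set-Trees [6] and extended to graphs in [1, 2]. The expressivity lemmas of [1, 2] exhibit pairs of graphs that the models separate. Our results concern pairs that they cannot separate. Together with [1, Lemma 3.3], they show that GTA and message passing are incomparable even without features.

**Invariants of Trees** Schwenk [7] proved that almost every tree has a cospectral mate, by exchanging one limb for another. We follow his strategy. Cvetković [8] extended the conclusion to eigenvalues together with angles, which amount to the closed-walk counts at all vertices. Fuhlbrück, Köbler, Verbitsky and Zhukovskii [9] showed that almost every tree has a vertex whose walk and closed-walk counts also occur at a vertex of a different tree. Our mates agree on both counts at all vertices, and they keep agreeing under attention of any depth. On the positive side, McKay [10] showed that the spectra of polynomials in the adjacency and degree matrices determine a tree; see Lu and Li [11] for a recent account. Our theorem shows that nested thresholds cannot replace these matrix products.

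**Parity Constructions** Our last step opposes the even and odd subsets of a set of perturbations. This device is classical. It appears in the Prouhet–Tarry–Escott problem, in the switching components of discrete tomography [12], and in the graphs of Cai, Fürer and Immerman [13]. The new ingredient is a bound on what one sequence of splits can observe (Lemma 3.6).

## 3 Trees that Attention Cannot Separate

Section 3.1 defines the model and Section 3.2 states the results. Sections 3.3 and 3.4 present the construction and its two main properties. Full proofs are in the appendices.

### 3.1 Preliminaries

Graphs are finite, simple and undirected. A graph has vertex set $V$, adjacency matrix $A$ and feature columns $f\in\mathbb R^V$, one of which is the constant $1$. It is *featureless* if it has no other feature. We call the decision tree a *model* and reserve the word *tree* for inputs.

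For a set $S\subseteq V$, a feature $f$ and a length $d\ge0$, the *source*, *target* and *cycle* walk functions are, respectively,

$$A^d(\mathbf 1_S\odot f),\qquad \mathbf 1_S\odot A^df,\qquad \mathbf 1_S\odot \operatorname{diag}(A^d)\odot f .$$

The default GTA vector $(A^d\odot \mathbf 1_S\mathbf 1_S^T)f$ is the source function restricted to $S$, and the identity mask gives the cycle function. We thus cover GTA as used in [1], the alternatives (7) and (8) proposed there, and all four walk types of TREE-G. Below, "GTA" includes all of these.

A *step* chooses a walk function $\varphi$ and a threshold $\theta$. It replaces $S$ by $\{v\in S:\varphi(v)>\theta\}$ or by $\{v\in S:\varphi(v)\le\theta\}$. A *program* is a finite sequence of steps starting from $V$. Two graphs are *equivalent* if, for every program and every walk function $\varphi$ on its final set $S$, they have the same multiset

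$$\{\!\{(\mathbf 1_S(v),\varphi(v)):v\in V\}\!\}. \tag{1}$$

**Lemma 3.1.** *Equivalent graphs receive the same output from every graph-level GTA model, and hence from every ensemble.*

### 3.2 Main Results

**Theorem 3.2.** *There are non-isomorphic rooted trees $L_0,L_1$, of equal order and height five, with the following property. For every graph $G$ and vertex $o$ of $G$, joining $o$ by an edge to the root of $L_0$ or to the root of $L_1$ gives equivalent graphs. This holds for featureless graphs, and more generally when the features are nonnegative and all vertices of $L_0$ and $L_1$ carry the same feature vector.*

In the next two statements, trees are featureless and are counted up to isomorphism.

**Theorem 3.3.** *There is $\varepsilon>0$ such that, for all large $n$, all but an $e^{-\varepsilon n}$ fraction of the trees on $n$ vertices are equivalent to at least $e^{\varepsilon n}$ pairwise non-isomorphic trees.*

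A *pendant copy* of a rooted tree is a copy attached to the rest of the graph by a single edge at its root. Let $\Delta(T)$ be the number of pendant copies of $L_0$ in $T$ minus the number of pendant copies of $L_1$.

**Corollary 3.4.** *Let $T$ be a uniformly random tree on $n>2|L_0|$ vertices. Six rounds of message passing with a sum readout compute $\Delta(T)$ exactly. Every GTA ensemble $F$ satisfies $\mathbb E(F(T)-\Delta(T))^2\ge \mathbb E\,\Delta(T)^2>0$.*

The trees $L_0,L_1$ are astronomically large, so these results make no prediction about benchmark-sized inputs. With features there is a small example.

**Lemma 3.5.** *There are two equivalent, non-isomorphic trees with 29 vertices and six binary features.*

### 3.3 The Construction

Let $K=5000$, and let $W$ be a large integer to be chosen later. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$.

A *type* is a pair $a=(j,i)\in[K]^2$, and $j$ is its *block*. We write $a\in j$ when $a$ lies in block $j$. Put $p_a=j(K+1)+i$ and $P=\max_a p_a$. The numbers $p_a$ increase by at least two from one block to the next.

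Let $X\subseteq[W]^{K^2}$ be a largest set of vectors on which the $3K$ sums

$$\sum_{a\in j}x_ap_a^e\qquad (j\in[K],\ e=0,1,2) \tag{2}$$

are constant. By the pigeonhole principle, $|X|=\Omega(W^{K^2-3K})=\Omega(W^{4997K})$. Let $\kappa$ be the common value of $\sum_a x_a$, and set

$$c=\kappa+P+1,\qquad C=c(2\kappa K)^2,\qquad \Lambda=2C+P+1,\qquad N=c(2\kappa K\Lambda)^3 .$$

For $a\in j$, put $D_j=j\Lambda$ and $m_a=D_j-p_a$. If $a$ lies in a higher block than $a'$, then $m_a-m_{a'}>2C$.

We build rooted trees in three stages.

- A *twig* of type $a$ has a root called its *stem*. The stem has $m_a$ children called *forks*, and each fork has $p_a$ children called *tips*.
- The *branch* $x\in X$ has a root called its *base*, joined to the stems of $x_a$ twigs of each type $a$.
- The *bush* $w\in\mathbb Z^X$, where $w(x)\ge N$ for all $x$, has a root called its *hub*, joined to the bases of $w(x)$ copies of each branch $x$.

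Each of $L_0,L_1$ will consist of a root joined to the hubs of many bushes.

### 3.4 Properties of the Construction

Consider a graph with a pendant bush, whose features are nonnegative and are constant on the bush. Run a program on it, and call a vertex *present* at a given time if it lies in the current set.

The current set is invariant under feature-preserving automorphisms, so all copies of the branch $x$ have the same *state*. The state consists of a bit $\nu$ for the presence of the base and, for each type $a$, a *triple* of bits $(\alpha_a,\beta_a,\gamma_a)$ for the presence of its stems, forks and tips.

The *moments* of $x$ at that time are the sums (2) restricted to the types with a given triple. There are 24 moments per block, each with $O(W)$ possible values. Two branches are *alike* at a given time if they have the same state and the same moments. The *trace* of the program on the bush is the family of subsets of $X$ consisting of $X$ itself and all classes of alike branches at all times.

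**Lemma 3.6.** *Every trace has $O(W^{4300K})$ members, uniformly over the program, the bush and the surrounding graph.*

**Lemma 3.7.** *Suppose $\delta\in\mathbb Z^X$ satisfies $\sum_{x\in Z}\delta(x)\,x=0$ for every member $Z$ of the trace, and $w+\delta$ is a bush. Replacing $w$ by $w+\delta$ changes neither the states nor the presence of any vertex outside the branches of this bush, at any time. It also preserves the multisets (1) of this program.*

For Lemma 3.6, we show that walk counts are ordered by block, which confines detailed reading to 14 blocks at a time. The trace is then much smaller than $X$. Each program therefore admits a nonzero $\delta$ as in Lemma 3.7, and the parity construction combines these vectors to give Theorem 3.2.

## 4 Conclusion

We showed that GTA and TREE-G identify only an exponentially small fraction of trees, a class on which message passing is complete. Deeper models, longer walks and larger ensembles do not remove the limitation. It comes from the rule that a split can use only the attention-set that it cuts. If a split could cut one set by the number of neighbors in another, it could carry out color refinement.

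Two questions remain. We do not know the order of the smallest equivalent pair of featureless trees. Our proof also does not cover alternative (9) of [1], which confines entire walks to the attention-set, and we do not know whether that form of attention identifies all trees.

## A Appendix A: Walks in a Bush

We work in the setting of Section 3.4. The *position* of a vertex in a branch is either "base" or a type together with a *level*: stem, fork or tip.

### A.1 Walk Values

Fix a time and a feature $f$. If $f$ is positive on the bush, we rescale so that it equals $1$ there. Let $H(t)$, $Y(t)$ and $z_a(t)$ be the source values of length $t$ at the hub, at the base of branch $x$, and at a fork of type $a\in j$ in that branch. At length $t+1$,

$$\text{a tip has value } z_a(t),\qquad\text{and a stem has value } Y(t)+m_az_a(t). \tag{3}$$

Hence $z_a(t)=Y(t-2)+D_jz_a(t-2)$ for $t\ge2$. With $h=\lfloor t/2\rfloor$, this gives

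$$z_a(t)=D_j^h\lambda+\sum_{i=0}^{h-1}D_j^iY(t-2-2i),\qquad 
\lambda=\begin{cases}\beta_a & t\text{ even},\\ \alpha_a+p_a\gamma_a& t\text{ odd}.\end{cases} \tag{4}$$

At the base, $Y(0)=\nu$ and $Y(1)=H(0)+\sum_ax_a\alpha_a$, and for $t\ge2$,

$$Y(t)=H(t-1)+\kappa Y(t-2)+\sum_a x_am_az_a(t-2). \tag{5}$$

If $f$ vanishes on the bush, these equations hold with all state bits replaced by zero.

Call a walk function *static* if it is a target or cycle function, or if it is a source function with $d=0$ or with $f$ vanishing on the bush.

**Lemma A.1.** *Fix a time and a walk function.*

*(a) If the function is static, its value at a branch vertex depends only on the position and presence of that vertex.*

*(b) Alike branches have the same values at each position. In particular, they have the same state after the next step.*

*(c) For even $t$, the value $Y(t)$ depends on $x$ only through $\nu$ and the $K$ sums $\sum_{a\in j}x_am_a\beta_a$.*

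*Proof.* Substitute (4) into (5). Within a block, $m_a$ and $m_ap_a$ are polynomials of degree at most two in $p_a$. So $x$ enters only through $\nu$ and its moments, which proves (b) for source functions. Part (c) follows from the same substitution, since $\sum_{a\in j}x_am_a$ is constant on $X$.

When all bits are zero, or all are one, only the constant sums (2) enter. This proves (a) for target functions and for $f$ vanishing on the bush. The case $d=0$ is immediate.

For cycle functions, let $g_R(\xi)$ be the generating function of closed walks at the root of a rooted tree $R$. Then $g_R=1/(1-\xi^2\sum g_{R'})$, where $R'$ ranges over the child subtrees. Decomposing walks into excursions shows that trees hanging from a common vertex affect the closed walks at any vertex outside them only through the sum of their functions $g_R$. A twig of type $a\in j$ has

$$g_a=1+\frac{m_a\xi^2}{1-D_j\xi^2}.$$

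Thus $\sum_ax_ag_a$ is constant on $X$, and all branches have the same function $g_R$. Seen from a twig of type $a$, the other twigs of its branch contribute this constant sum minus $g_a$. The other branches contribute $\sum_xw(x)-1$ copies of the common branch function. Neither contribution depends on the branch containing the twig, and the same reasoning applies at a base. This completes (a), and hence (b). ∎

The proof also shows that cycle values, inside and outside the bush, depend on $w$ only through $\sum_xw(x)$.

### A.2 Ordering by Blocks

**Lemma A.2.** *Suppose $f=1$ on the bush, and fix $t\ge0$. Take two twigs of the bush, possibly in different branches, in blocks $j>j'$. Let $z,z'$ be their fork values of length $t$, let $s,s'$ be their stem values of length $t+1$, and let $\lambda,\lambda'$ be as in (4).*

*(a) If $\lambda\ge\lambda'+1$, then $z>z'$.*

*(b) If $\lambda\ge\max(\lambda',1)$, then $s>s'$.*

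*(c) If $\lambda\ge1$, then $s>z'$.*

*Proof.* Write $Y=U+\eta$, where $U$ is the contribution of walks that visit the hub and $\eta$ that of the other walks. Both are nonnegative. The sequence $U$ solves (4) and (5) with all bits zero, so it is the same in every branch. Set $U(t)=0$ for $t<0$. We claim that, in every branch,

$$U(t)\le Y(t)\le U(t)+U(t-2)+C\Lambda^h. \tag{6}$$

The sequence $\eta$ solves the recurrences with $H=0$. In that system, base and fork values are at most $c$ for $t\le1$. Their maximum grows by a factor of at most $2\kappa K\Lambda$ every two lengths. Hence $\eta(t)\le c(2\kappa K\Lambda)^h$, which gives (6) for $h\le2$.

Now let $h\ge3$ and $\eta(t)>0$. The branch has a present vertex at some distance $t_0\le3$ from its base, with $t_0\equiv t\pmod 2$. There are at least $N$ copies of the branch, so $U(t_0+2)\ge N$. Inserting a two-edge detour at the first visit to the hub shows that $U(r+2)\ge NU(r)$ for all $r$. Since $t-t_0\ge2h-2$,

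$$U(t-2)\ge N^{h-2}\ge c(2\kappa K\Lambda)^h\ge\eta(t).$$

This proves (6).

Put $D=D_j$, $D'=D_{j'}$ and $E=\sum_{i<h}D^iU(t-2-2i)$. Since $D\ge D'+\Lambda$, we have $D'^{\,i}+D'^{\,i-1}\le D^i$ for $i\ge1$, and $\sum_{i<h}D'^{\,i}\Lambda^{h-1-i}\le D^{h-1}$. Inserting (6) into (4) therefore gives

$$z\ge D^h\lambda+E,\qquad z'\le D^h\lambda'+E+CD^{h-1}. \tag{7}$$

Part (a) follows because $C<D$.

For (b), let $m,m'$ be the numbers of forks in the two twigs. Combine (3), (6) and (7) with $U(t-2)\le E$ and $m'\le D$ to get

$$s-s'\ge(m-m')(D^h\lambda+E)-E-2CD^h.$$

This is positive because $m-m'>2C$ and $\lambda\ge1$.

For (c), we have $s\ge m(D^h+E)$ and $z'\le(P+2)D^h+E$, while $m>2C>P+2$. ∎

### A.3 Phases and Sheltered Blocks

For each of the seven nonempty sets $I$ of levels, let $J_I$ be the set of types that have all levels in $I$ present in some one branch of the bush. These sets only shrink.

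A *phase* is a maximal interval of times during which all the $J_I$ are constant. There are at most $7K^2+1$ phases. In a phase, a block is *exposed* if it is the lowest or highest block meeting some $J_I$, and *sheltered* otherwise. At most 14 blocks are exposed.

**Lemma A.3.** *Consider a step within a phase, and fix a branch $x$.*

*(a) In each sheltered block, whether a present tip is removed depends only on $\beta_a$. Whether a present fork is removed depends only on $(\alpha_a,\gamma_a)$.*

*(b) A stem in a sheltered block can be removed only if $\beta_a=0$ and the step uses a non-static source function of odd length. Among the present stems with $\beta_a=0$, such a step removes those with $m_a$ in a half-line. The half-line depends on $x$ only through $\nu$ and the sums $\sum_{a\in j}x_am_a\beta_a$.*

*Proof.* A static step that removes a twig vertex removes its position from every branch, which changes some $J_I$. So assume that the step uses a non-static source function, of length $d\ge1$.

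We use the following observation. Fix a level in $I$, and consider its vertices in those twigs that have all levels of $I$ present. Suppose their values increase strictly with the block, across all branches. Then the step removes none of them from a sheltered block. Indeed, if a sheltered block meets $J_I$, so do a higher and a lower block. The threshold would remove all such vertices from one of these two blocks, changing $J_I$.

*Tips.* For even $d$, a present tip has value $z_a(d-1)$ with $\lambda=\alpha_a+p_a$. The observation applies with $I=\{\text{tip}\}$, by Lemma A.2(a) and the gaps between the $p_a$. For odd $d$, by (4), the value in a fixed branch and block depends only on $\beta_a$.

*Forks.* For odd $d$ and $\gamma_a=1$, the observation applies in the same way with $I=\{\text{fork},\text{tip}\}$. In the other cases a present fork has $\lambda=1$ or $\lambda=\alpha_a$. Its value in a fixed branch and block then depends only on $\alpha_a$. This proves (a).

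*Stems, even $d$.* A present stem has $\lambda=1+p_a\gamma_a$. Suppose a stem of type $a$ in a sheltered block is removed. There are three cases.

- The step removes large values and $\gamma_a=1$. By Lemma A.2(b), it removes the stems of all twigs in higher blocks that have both stem and tips present. This changes $J_{\{\text{stem},\text{tip}\}}$.
- The step removes large values and $\gamma_a=0$. By Lemma A.2(b), it removes all present stems in higher blocks. This changes $J_{\{\text{stem}\}}$.
- The step removes small values. By Lemma A.2(c), it removes all present tips in lower blocks. As $J_{\{\text{tip}\}}$ does not change, there are no such tips. All present stems in lower blocks therefore have $\lambda=1$, and they are removed by Lemma A.2(b). This changes $J_{\{\text{stem}\}}$.

Each case contradicts the definition of a phase.

*Stems, odd $d$.* For $\beta_a=1$, the observation applies with $I=\{\text{stem},\text{fork}\}$, by Lemma A.2(b). For $\beta_a=0$, write $d=2h+1$. The value is

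$$Y(2h)+m_a\sum_{i<h}D_j^iY(2h-2-2i).$$

This is nondecreasing in $m_a$, because $D_j$ is. It involves $Y$ only at even lengths, so Lemma A.1(c) completes (b). ∎

## B Appendix B: Proofs of the Main Results

### B.1 Proof of Lemma 3.1

Follow two equivalent graphs down a model. Inductively, they reach the same node, and every available attention-set is produced in both graphs by the same program. Every aggregate used by the model, over $S$ or over $V$, is a function of the multiset (1). So the graphs move to the same child.

The threshold that generates the new attention-sets is $\theta$, or $\theta/|S|$ under sum aggregation. It agrees in the two graphs because (1) determines $|S|$. The new sets are therefore again produced by a common program. ∎

### B.2 Proof of Lemma 3.6

We first bound the number of steps that change the state of some branch. Fix a phase. Call a step of the phase *major for $x$* if it changes a bit of the state of $x$ other than a stem bit in a sheltered block.

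**Each branch has few major steps.** Take two types in one sheltered block that have the same triple in $x$ at the start of the phase. By Lemma A.3 and induction, they keep equal values of $\beta$ and $\gamma$. They also keep equal values of $\alpha$ while $\beta=1$.

Each of the eight groups of types with a common initial triple thus loses its forks at most once and its tips at most once. A sheltered block accounts for at most 16 major steps. The exposed blocks account for at most $3\cdot14K$, and the base for one. So $x$ has at most $R=58K+1$ major steps in the phase.

**There are few records.** The *profile* of $x$ at a given time consists of its state, its moments, and its entries $x_a$ in the exposed blocks. If $x$ has at least $r$ major steps, its *$r$-record* lists its profile at the start of the phase, the times of its first $r$ major steps, and its profiles just after them. There are $O(W^{24K+14K})$ different 0-records. We claim that each $r$-record extends to $O(W^{72})$ different $(r+1)$-records.

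Fix an $r$-record. Let $\tau_0$ be the time just after its last major step, or the start of the phase if $r=0$. All branches with this record have the same profile at $\tau_0$. Call one of them *idle* at a time $\tau\ge\tau_0$ if it has had no major step between $\tau_0$ and $\tau$.

Idle branches retain their common values of $\nu$ and $\sum_{a\in j}x_am_a\beta_a$. By Lemma A.3(b) and induction on $\tau$, all branches idle at $\tau$ have the same state. This state arises from the state at $\tau_0$ by removing the sheltered stems with $\beta_a=0$ whose $m_a$ lies outside some interval. It changes at most $K^2$ times.

The blocks occupy disjoint ranges of $m_a$, so at most two blocks straddle an endpoint of the interval. For each idle state, the moments of all other blocks are determined by the profile at $\tau_0$. Hence idle branches display $O(W^{48})$ profiles over the whole phase.

Suppose the next major step of $x$ goes from time $\tau$ to $\tau+1$, and let $\pi$ be its profile at $\tau$. We show that $\pi$ determines $\tau$. Let $x'$ have the same $r$-record, and have profile $\pi$ at the time $\tau'\ge\tau$ just before its own next major step. Then $x'$ is idle at $\tau$, so its state there is the state listed in $\pi$. The profile of a fixed branch is determined by its state, so $x'$ already has profile $\pi$ at $\tau$. By Lemma A.1(b), it undergoes the same change as $x$, and therefore $\tau'=\tau$.

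The profile $\pi$ also determines the state at $\tau+1$, by Lemma A.1(b), and hence the new moments of the exposed blocks. By Lemma A.3, in all sheltered blocks but at most one, the new triple of a type is a function of its old triple. In those blocks the new moments are sums of old ones. The remaining block allows $O(W^{24})$ possibilities, which proves the claim.

**Counting the trace.** The phase has $O(W^{38K+72R})$ records in total. A step that changes a state is either the last step listed in some record, or a change of the idle state of some record. So the phase has at most $K^2+1$ such steps per record.

There are $O(1)$ phases. Over the whole program, the assignment of states to $X$ therefore takes $O(W^{38K+72R})$ values. Each assignment determines a partition of $X$ into $O(W^{24K})$ classes of alike branches. Finally,

$$62K+72R=4238K+72\le4300K .\qquad ∎$$

### B.3 Proof of Lemma 3.7

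Every $x\in X$ has coordinate sum $\kappa$. The hypothesis therefore also gives $\sum_{x\in Z}\delta(x)=0$ for each $Z$ in the trace. In particular, the number of branches is unchanged.

Suppose that at some time the two graphs have the same states and the same present vertices outside the branches. This holds at time zero. We show that every walk function takes the same values in the two graphs, both outside the branches and at each position of each branch $x$.

For source functions, use induction on the length. The recurrence that sums over neighbors is the same in both graphs, except at the hub. There the difference is $\sum_x\delta(x)Y_x(t)$, where $Y_x(t)$ is the base value of branch $x$ in the original graph. By Lemma A.1(b), $Y_x(t)$ is constant on each class of alike branches, so the difference is zero.

Target functions follow from the same argument at time zero. Cycle functions agree by the remark after Lemma A.1.

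The next step therefore acts identically in the two graphs, which completes the induction on time.

At the final time, presence and value at a given position are constant on each class $Z$ of alike branches. The class contributes $\sum_{x\in Z}w(x)$ bases. It contributes $\sum_{x\in Z}w(x)x_a$ stems of type $a$, and $m_a$ and $m_ap_a$ times as many forks and tips. Adding $\delta$ changes none of these numbers, so (1) is preserved. ∎

### B.4 Proof of Theorem 3.2

Let $\mathfrak F$ be the finite set of all families $\mathcal Z$ of subsets of $X$ such that $X\in\mathcal Z$ and $K^2|\mathcal Z|<|X|$. Since $|X|=\Omega(W^{4997K})$, Lemma 3.6 lets us fix $W$ so large that every trace belongs to $\mathfrak F$.

For $\mathcal Z\in\mathfrak F$, the conditions $\sum_{x\in Z}\delta(x)x=0$ for $Z\in\mathcal Z$ are fewer than $|X|$ homogeneous integer equations. Choose a nonzero solution $\delta_{\mathcal Z}\in\mathbb Z^X$. For $b\subseteq\mathfrak F$, put

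$$w_b=w_\varnothing+\sum_{\mathcal Z\in b}\delta_{\mathcal Z},$$

where $w_\varnothing$ is large enough that all entries of all $w_b$ are at least $N$.

Let $L_0$ be a root joined to one bush $w_b$ for each $b$ of even size. Define $L_1$ in the same way using the sets of odd size. Both have height five. By (2), all branches have the same order, and all the bushes have the same number of branches. Hence $|L_0|=|L_1|$.

**The trees differ.** Distinct vectors $w$ give non-isomorphic bushes. If $L_0\cong L_1$, the Laurent polynomial

$$\sum_{b\subseteq\mathfrak F}(-1)^{|b|}\zeta^{w_b}=\zeta^{w_\varnothing}\prod_{\mathcal Z\in\mathfrak F}\bigl(1-\zeta^{\delta_{\mathcal Z}}\bigr)$$

in the variables $(\zeta_x)_{x\in X}$ would vanish. This is impossible, since every factor is nonzero.

**The graphs are equivalent.** Attach $L_0$ to $G$ and fix a program. For each even $b$, let $\mathcal Z(b)$ be its trace on the bush indexed by $b$, and put $b^*=b\,\triangle\,\{\mathcal Z(b)\}$. Then $w_{b^*}=w_b\pm\delta_{\mathcal Z(b)}$.

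Replace the bushes $w_b$ by $w_{b^*}$ one at a time. By Lemma 3.7, each replacement preserves the states in all bushes, and hence all traces. It also preserves the multisets (1).

Suppose $b_1^*=b_2^*$. In the final graph, an automorphism exchanges the two corresponding bushes, so they have the same trace. Thus $\mathcal Z(b_1)=\mathcal Z(b_2)$, and so $b_1=b_2$. The map $b\mapsto b^*$ is an injection from even to odd subsets, and therefore a bijection.

The final graph is thus $G$ with $L_1$ attached. As the program was arbitrary, the two graphs are equivalent. ∎

### B.5 Proof of Theorem 3.3

Let $\ell=|L_0|$ and $n>2\ell$. Two pendant subtrees of a tree are nested, are disjoint, or together cover the tree. Distinct pendant subtrees of order $\ell$ are therefore disjoint, and exchanging one of them neither creates nor destroys another. By Theorem 3.2, every tree on $n$ vertices is equivalent to one with no pendant copy of $L_1$.

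Such trees are exponentially rare, by the following form of Schwenk's argument [7]. We use the classical enumeration of trees [14]. The generating function of unlabeled rooted trees has radius of convergence $\rho\in(0,1)$ and takes the value $1$ at $\rho$. The number $t_n$ of unlabeled trees satisfies $t_n^{1/n}\to1/\rho$.

Let $u(\xi)$ count the rooted trees in which no vertex, together with its descendants, forms a copy of $L_1$. Put $q(\xi)=u(\xi)+\xi^\ell$. Then $q$ counts the rooted trees all of whose child subtrees are counted by $u$, so $q=\xi\exp\sum_{i\ge1}u(\xi^i)/i$. Equivalently,

$$qe^{-q}=\xi\exp\Bigl(-\xi^\ell+\sum_{i\ge2}u(\xi^i)/i\Bigr).$$

The right side is analytic for $|\xi|<\sqrt\rho$. Since $q$ omits some rooted trees, $q(\rho)<1$. The map $y\mapsto ye^{-y}$ thus has an analytic inverse near $q(\rho)$, and $q$ continues analytically through $\rho$. By Pringsheim's theorem, its radius of convergence exceeds $\rho$.

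An $n$-vertex tree with no pendant $L_1$, rooted anywhere, is counted by $u$. Hence, for some $\varepsilon>0$ and all large $n$, there are at most $e^{-2\varepsilon n}t_n$ equivalence classes. The classes with fewer than $e^{\varepsilon n}$ members contain at most $e^{-\varepsilon n}t_n$ trees. ∎

### B.6 Proof of Corollary 3.4

In a tree, six rounds of color refinement determine the rooted ball of radius six around each vertex. This ball determines whether the vertex is the root of a pendant $L_0$ or $L_1$, since these have height five. So $\Delta$ is a sum over vertices of a fixed function of their sixth-round colors. Message passing with injective aggregation and update functions computes these colors [4].

Exchange every pendant $L_0$ for $L_1$ and every pendant $L_1$ for $L_0$. By the first paragraph of B.5, this is an involution on the isomorphism classes of $n$-vertex trees. It negates $\Delta$, and it preserves $F$ by Theorem 3.2 and Lemma 3.1. Hence $\mathbb E[F\Delta]=0$, and

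$$\mathbb E(F-\Delta)^2=\mathbb EF^2+\mathbb E\Delta^2\ge \mathbb E\Delta^2 .$$

Exchanging a single copy changes $\Delta$ by two, so $\Delta$ is not identically zero. ∎

### B.7 Proof of Lemma 3.5

Arrange the six binary features in three pairs, indexed modulo three. For $b\in\{0,1\}^3$, form a star whose six leaves come in three couples. On feature pair $i$, the leaves of couple $i$ carry $00$ and $11$ if $b_i=0$, and they carry $01$ and $10$ if $b_i=1$. Both leaves carry $00$ on pair $i+1$ and $11$ on pair $i+2$.

Let $T_0$ be a root joined to the centers of the four stars with $b$ of even weight. Let $T_1$ use the four stars of odd weight. The binary features vanish on the root and the centers. These trees have 29 vertices, and no isomorphism between them preserves the features.

Fix a program on $T_0$. For any single feature, all stars have the same multiset of values. So while the current set is a union of depth layers, a walk value depends only on the depth of the vertex and its value of the feature used.

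The first set that is not a union of layers must therefore retain exactly the leaves with a given value of some binary feature. That step removes some couple $i$ entirely from every star. Hence there is an index $i$ such that no set of the program splits couple $i$ in any star. If every set is a union of layers, any $i$ will do.

Match the star $b$ of $T_0$ with the star of $T_1$ obtained by flipping $b_i$, preserving all features outside couple $i$. For any one feature $f$, the leaves of couple $i$ can be matched so that $f$ is preserved too. This choice does not affect the image of a set that splits no couple $i$.

Each step uses only one feature. By induction, the sets of the program in $T_0$ and $T_1$ correspond under all of these matchings. The multisets (1) are therefore equal. ∎
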